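# Additive noise there and back: all smooth reversible models between random vectors, in every dimension and rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additive noise models tell cause from effect whenever they fit the data in only one direction. For two scalar variables, the exceptions have been known since 2009. For two random vectors, they have only been described implicitly, by a tensor differential equation. We determine all of them. First, we show that the score functions of the forward and backward noise are linked by a linear contraction, which forces polynomial identities on the derivatives of the log-density. Second, we solve these identities. Up to affine changes of coordinates and shifts by independent nuisance variables, every reversible model is a product of Gaussian, gamma, and Dirichlet pairs. We assume smooth mechanisms and smooth positive densities that vanish at infinity. Nothing is assumed about analyticity, the dimensions, the rank of the mechanism, or the dependence between noise coordinates. The classification yields identifiability conditions for causal graphs over groups of variables.

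## 1 Introduction

Many causal questions concern groups of measurements, such as the activity of two brain regions or the sensor readings of two stages in a production line. A common way to orient such a pair is to fit $Y=f(X)+N$ with $N$ independent of $X$, and to check that the opposite regression leaves dependent residuals (Hoyer et al., 2009; Peters et al., 2014). The method fails on the distributions that admit an additive noise model in both directions, so its scope depends on knowing what they are.

For scalar variables, Zhang and Hyvärinen (2009) list five exceptional situations by solving an ordinary differential equation. Göbler et al. (2025) derive the corresponding equation for vectors, and leave to future work what it implies for the mechanism and the distributions, including the role of the group sizes. Their equation only constrains certain directional projections of a third derivative. Moreover, the mechanism may have low rank and map into a curved submanifold, so the scalar calculation does not carry over.

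We solve this problem by using the score of the noise as a coordinate system. In these coordinates, passing from the effect to the cause and back is a linear contraction. The invariance of the model under that contraction is restrictive enough to determine the density.

**Our main contributions** are the following. *(i)* We give a necessary and sufficient description of all regular reversible additive noise models between random vectors (Theorem 7). *(ii)* We derive identifiability conditions for pairs and for directed acyclic graphs, some of which hold for every regular noise distribution (Corollaries 10 and 11). Section 2 defines the model, Section 3 derives the constraint on the score, and Section 4 presents the classification. Related works are discussed in Appendix A, and the proofs are in Appendices B and C.

## 2 Model definition

We call a density *regular* if it is strictly positive, of class $C^\infty$, and tends to zero at infinity. For a function $F$, we write $F_a=\partial_aF$ for its derivative along the vector $a$.

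**Definition 1 (Reversible model).** A pair $(X,Y)\in\mathbb R^n\times\mathbb R^m$ follows an *additive noise model* from $X$ to $Y$ if $Y=f(X)+N$, where $f$ is $C^\infty$ and $X,N$ are independent with regular densities. The model is *reversible* if the pair also follows an additive noise model $X=g(Y)+M$ from $Y$ to $X$.

Let $\xi,\nu,\eta,\mu$ be the log-densities of $X,N,Y,M$. Reversibility means that the joint log-density satisfies, for all $x$ and $y$,
$$
\ell(x,y)=\xi(x)+\nu(y-f(x))=\eta(y)+\mu(x-g(y)).\tag{1}
$$

> **Problem definition.** For arbitrary $n$ and $m$, find all distributions that satisfy Equation (1).

## 3 A score-based constraint on reversible models

The score of an effect is a function of its noise, $\nabla_y\ell=\nabla\nu(y-f(x))$. Montagna et al. (2023, 2025) use this property to recognize sink nodes. In a reversible model it holds for both variables, which ties the two noise scores together. To state the relation, we remove the affine parts of the log-densities:
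$$
\Phi(y)=\nu(0)+\nabla\nu(0)\cdot y-\nu(y),\qquad \Psi(x)=\mu(0)+\nabla\mu(0)\cdot x-\mu(x).
$$
We set $\Delta_\Phi(y',y)=\Phi(y'+y)-\Phi(y')-\Phi(y)$, and define $\Delta_\Psi$ in the same way.

**Proposition 2.** *Consider a reversible model with non-constant $f$. After invertible affine changes of $X$ and $Y$, and after moving constants into the noise terms, we have $f(0)=0$, $g(0)=0$, $\nabla^2\Phi(0)=I$, and $\nabla^2\Psi(0)=I$. The matrix $B=-Df(0)$ satisfies $0<\|B\|<1$, and for all $x,y$,*
$$
\Delta_\Phi(-f(x),y)=\Delta_\Psi(x,-g(y))=\mu(x)+\nu(y)-\ell(x,y)+\mathrm{const},\tag{2}
$$
$$
\nabla\Phi(-f(x))=B\nabla\Psi(x),\qquad \nabla\Psi(-g(y))=B^\top\nabla\Phi(y).\tag{3}
$$

We keep this normalization throughout, and write $h$ for the local inverse of $\nabla\Phi$ at the origin.

**Definition 3 (Admissible subspace).** A nonzero subspace $E\subseteq\mathbb R^m$, with orthogonal projection $P$, is *admissible* if there are a formal power series $C(w,z)$ on $E\times E$ and a symmetric positive definite operator $D$ on $E$ such that:

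1. $Dw\cdot\nabla_wC=Dz\cdot\nabla_zC$;
2. for every $y\in\mathbb R^m$, the Taylor series at $0$ of $w\mapsto\Delta_\Phi(h(w),y)$, $w\in E$, is $C(w,P\nabla\Phi(y))$.

The first condition makes the coefficient of each monomial in $w$ a polynomial in $z$, so the second is well defined.

**Proposition 4.** *The range $E$ of $B$ is admissible, with $D=-\log (BB^\top|_E)$.*

Intuitively, certain combinations of higher derivatives of $\Phi$ are polynomials in the score. These identities hold at every $y$, which is why we can dispense with analyticity.

## 4 A theory of reversibility for random vectors

We first describe three families of reversible models, and then show that they generate all the others.

### 4.1 Warm up: three reversible families

**Definition 5 (Elementary pair).** A pair $(X,Y)\in\mathbb R^r\times\mathbb R^s$, with $r,s\geq1$, is *elementary* if it is a non-degenerate Gaussian vector, or if its density is proportional to an integrable function of one of the forms
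$$
\exp\Big(\alpha\cdot x+\beta\cdot y-\sum_{i=0}^r\sum_{j=0}^s a_{ij}e^{x_i+y_j}\Big)\qquad\text{(gamma pair)},\tag{4}
$$
$$
e^{\alpha\cdot x+\beta\cdot y}\Big(\sum_{i=0}^r\sum_{j=0}^s a_{ij}e^{x_i+y_j}\Big)^{-\gamma}\qquad\text{(Dirichlet pair)},\tag{5}
$$
where $x_0=y_0=0$, $a_{ij}\geq0$, and $\gamma>0$.

**Proposition 6.** *Every elementary pair is reversible.*

For example, a gamma pair satisfies $Y_j=-\log\sum_i a_{ij}e^{X_i}+\log G_j$, with independent gamma variables $G_j$. Its mechanism has the rank of $(a_{ij})_{i,j\geq1}$, which can take any value up to $\min(r,s)$. When this rank is positive and below $s$, the image of the mechanism is in general curved.

### 4.2 Classification in arbitrary dimension and rank

We can now state our main result.

**Theorem 7.** *A pair $(X,Y)$ is reversible if and only if, after invertible affine changes of $X$ and of $Y$,*
$$
X=\big(X^\circ+\chi_X(\bar X),\ \bar X\big),\qquad Y=\big(Y^\circ+\chi_Y(\bar Y),\ \bar Y\big),\tag{6}
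$$
*where:*

1. *$(X^\circ,Y^\circ)$, $\bar X$, and $\bar Y$ are mutually independent;*
2. *$\bar X,\bar Y$ have regular densities, and $\chi_X,\chi_Y$ are $C^\infty$;*
3. *$X^\circ=(X^1,\dots,X^q)$ and $Y^\circ=(Y^1,\dots,Y^q)$, where the $(X^i,Y^i)$ are independent elementary pairs.*

*Any of $(X^\circ,Y^\circ)$, $\bar X$, $\bar Y$ may be absent.*

The proof is in Appendix C.6. All the dependence between $X$ and $Y$ passes through a parametric core, and the nonparametric freedom is confined to nuisance variables. Two intermediate results explain where the three families come from. Let
$$
\varphi_k(t)=-\tfrac1k\log(1-kt)\quad(k\neq0),\qquad \varphi_0(t)=t .
$$

**Proposition 8.** *Let $E$ be admissible with $C(w,z)=\varphi_k(w\cdot z)$. Then $k\leq0$. There is a subspace $W\supseteq E$, with linear coordinates $y_j$, such that on each coset of $W$ the function $\nu$ is, up to an additive constant, a translate of one fixed function of the form*
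$$
-\tfrac12\sum_{j\leq j_0}y_j^2+\sum_{j>j_0}(\beta_jy_j-e^{y_j})\quad(k=0),\qquad 
\beta\cdot y+\tfrac1k\log\Big(1+\sum_je^{y_j}\Big)\quad(k<0).
$$
*The translation depends smoothly on the coset. Each $\Phi_a$ with $a\in W$ is a polynomial in the derivatives of $\Phi$ of positive order along $E$.*

For an admissible $E$, let $\mathfrak g_0$ be the set of operators $A$ on $E$ with $Aw\cdot\nabla_wC=A^\top z\cdot\nabla_zC$.

**Proposition 9.** *Every admissible $E$ is an orthogonal sum of irreducible $\mathfrak g_0$-invariant subspaces $E_i$. For any such decomposition, each $E_i$ is admissible and*
$$
C(w,z)=\sum_i\varphi_{k_i}(w_i\cdot z_i).
$$
*Moreover, $\Phi_{uv}\equiv0$ for $u\in E_i$, $v\in E_j$, $i\neq j$.*

The summands with $k_i=0$ produce Gaussian and gamma pairs, and those with $k_i<0$ produce Dirichlet pairs.

**Connections to the scalar case.** For $n=m=1$ and non-constant $f$, there is no room for nuisance variables and the core is a single pair. We recover the three noise families of Zhang and Hyvärinen (2009). Their conclusion that Gaussian noise forces a linear mechanism does not extend to vectors. For independent standard Gaussians $Z,\bar X,N$, the model $X=(Z+\sin\bar X,\bar X)$, $Y=X_1-\sin X_2+N$ is reversible.

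**Connections to models with restricted support.** Positivity cannot be dropped. The density proportional to $(xy-1)e^{-x-y}$ on $\{x>0,\ xy>1\}$ has additive gamma noise in both directions, with mechanisms $1/x$ and $1/y$. This is an instance of the independence property of Matsumoto and Yor (2001).

### 4.3 Identifiability of causal directions

The classification gives conditions that can be checked on the mechanism, the cause, or the noise separately.

**Corollary 10.** *In a reversible model:*

1. *the rank of $Df(x)$ does not depend on $x$;*
2. *if $X$ is Gaussian, then $f$ is affine;*
3. *if $N$ is Gaussian, then all elementary pairs in Theorem 7 are Gaussian, and so is $Y$.*

In particular, a mechanism whose Jacobian changes rank somewhere identifies the causal direction for all regular cause and noise distributions.

Now consider random vectors $X_j=f_j(X_{\mathrm{PA}_j})+N_j$ indexed by the nodes of a directed acyclic graph $\mathcal G$. The noise terms are independent with regular densities, and each $f_j$ is $C^\infty$ and depends on each of its parents.

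**Corollary 11.** *Suppose that for every edge $i\to j$ and every value of the other parents of $j$, one of the following holds:*

- *the map $x_i\mapsto f_j(x_{\mathrm{PA}_j})$ is constant;*
- *this map and $N_j$ are not the mechanism and noise of any model in Theorem 7, for instance because its Jacobian changes rank.*

*Then no model of the above form with a different graph generates the same distribution.*

## 5 Conclusion

We have determined when a regular additive noise model between two random vectors can be reversed. In every dimension and rank, the dependence must come from Gaussian, gamma, and Dirichlet pairs. Our argument uses derivatives of all orders and densities that vanish at infinity. We do not treat finite smoothness or restricted supports, and the example in Section 4.2 shows that the latter admit further families.

## Appendix A. Related works

**Identifiability with scalar variables.** Hoyer et al. (2009) show that a backward model imposes a differential equation on the forward one. Zhang and Hyvärinen (2009, Theorem 8) enumerate its solutions. They need only three derivatives, but assume that $\nu''f'$ vanishes at most on a discrete set. Peters et al. (2014) reduce graphs to pairs, and our proof of Corollary 11 follows their reduction. The identity for the score of a sink, which we use in Section 3 and in that proof, appears in Montagna et al. (2023, 2025).

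**Identifiability with groups of variables.** Janzing et al. (2010) and Entner and Hoyer (2012) study linear relations between vectors. The closest work to ours is Göbler et al. (2025), who prove identifiability of nonlinear models that do not satisfy a tensor differential equation (their Condition 1). Within the regular class, Theorem 7 replaces this sufficient condition by an explicit necessary and sufficient one.

**Mathematical tools.** Bivariate densities like (4) and (5) are known as conditionally specified distributions (Arnold et al., 1999). Several ideas in our proofs have classical counterparts:

- The series $C$ is a real analogue of the diastasis of Calabi (1953) in normal coordinates.
- Proposition 4 uses the resonance argument for smooth contractions (Sternberg, 1957).
- Equation (11) contains the basic identity of Jordan pairs (Loos, 1975).
- Equation (14) describes a quadratic variance function (Morris, 1982).
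- Recognizing projective space by a vector field that vanishes on a hypersurface goes back to Mori and Sumihiro (1978).

We prove the versions that we need.

## Appendix B. Useful results

Throughout this appendix, $E$ is an arbitrary admissible subspace.

### B.1 Identities for the Hessian

Let $\Gamma=\nabla^3\Phi(0)$. We view it as a symmetric trilinear form, as a vector $\Gamma(u,v)$, or as a symmetric matrix $\Gamma_u$. For $c\in\mathbb R^m$, set $A_c=P\Gamma_c|_E$.

The series $C$ is the Taylor series of $\Delta_\Phi(h(w),h(z))$ on $E\times E$. It is therefore symmetric, and it equals $w\cdot z$ plus terms of degree at least two in each variable. Define
$$
Q(u,u';v,v')=\partial^w_u\partial^w_{u'}\partial^z_v\partial^z_{v'}C(0,0),\qquad R_c(w)=\nabla_z\,\partial^z_{Pc}C(w,0).
$$
Each $R_c$ is a polynomial vector field without constant or linear terms.

We have $h(w)=w-\frac12\Gamma(w,w)+\cdots$. The quadratic terms in condition 2 of Definition 3 thus give, for $u,v\in E$ and all $y$,
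$$
\Phi_{uv}(y)=u\cdot v+\Gamma(u,v)\cdot\nabla\Phi(y)+R_u(P\nabla\Phi(y))\cdot v.\tag{7}
$$
Differentiating condition 2 twice in $y$ at $0$ shows that the Taylor series of $\nabla^2\Phi(h(w))$ on $E$ is the polynomial $m\times m$ matrix
$$
G(w)=I+\Gamma_w+P\,\nabla_z^2C(w,0)\,P.\tag{8}
$$
Differentiating (7) twice at $0$ shows that, on $E$,
$$
Q(u,u';v,v')+\Gamma(u,u')\cdot\Gamma(v,v')\quad\text{is symmetric in all four arguments,}\tag{9}
$$
because it equals $\Phi_{uu'vv'}(0)$.

Let $V_c(w)=PG(w)c=Pc+A_cw+R_c(w)$. We have $(\partial_c^{y'}-\partial^y_c)\Delta_\Phi(y',y)=\Phi_c(y)-\Phi_c(y')$. Evaluating this at $(h(w),h(z))$, and using condition 2 for each derivative, gives
$$
V_c(w)\cdot\nabla_wC-V_c(z)\cdot\nabla_zC=c\cdot(z-w).\tag{10}
$$

Finally, define operators $S(u,v)$ on $E$ by $S(u,v)w\cdot z=Q(u,w;v,z)$. Then $S(u,v)^\top=S(v,u)$ and $S(u,v)w=S(w,v)u$. For $A\in\mathfrak g_0$, the terms of bidegree $(2,2)$ in the definition of $\mathfrak g_0$ give
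$$
AS(u,v)-S(u,v)A=S(Au,v)-S(u,A^\top v).\tag{11}
$$

### B.2 Symmetries of the series

Let $\mathfrak g$ consist of the pairs $(F_1,F_2)$ of polynomial vector fields on $E$ for which $F_1(w)\cdot\nabla_wC+F_2(z)\cdot\nabla_zC$ is a series in $w$ plus a series in $z$. Derivations of this form preserve such sums. Hence $\mathfrak g$ is closed under the componentwise bracket $[F,F']=\partial_FF'-\partial_{F'}F$. By (10), it contains $\mathcal V_c=(V_c,-V_c)$.

**Lemma 12.** *The elements of $\mathfrak g$ without constant terms are the pairs $(Aw,-A^\top z)$ with $A\in\mathfrak g_0$. The set $\mathfrak g_0$ is a Lie algebra closed under transposition. It contains a symmetric positive definite element that commutes with all of $\mathfrak g_0$.*

*Proof.* Suppose $F_1(0)=F_2(0)=0$. Then $F_1\cdot\nabla_wC+F_2\cdot\nabla_zC$ vanishes at $w=0$ and at $z=0$, so it is zero. Its terms linear in $z$ give $F_1(w)\cdot z+\partial_zF_2(0)\cdot w=0$. Thus $F_1$ is linear, and by symmetry so is $F_2$. This proves the first claim and closure under commutators. Closure under transposition follows from the symmetry of $C$.

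Consider the Hermitian elements $A\succeq I$ of $\mathfrak g_0\otimes\mathbb C$. They form a closed convex set that contains a multiple of $D$. This set is invariant under complex conjugation, and under conjugation by $e^K$ for every skew-Hermitian $K\in\mathfrak g_0\otimes\mathbb C$. Its unique element of least Frobenius norm is therefore real and commutes with all such $K$. These span $\mathfrak g_0\otimes\mathbb C$ over $\mathbb C$. ∎

**Lemma 13.** *If $\mathfrak g_0$ acts irreducibly and contains $ee^\top$ for some $e\neq0$, then $\mathfrak g_0=\mathfrak{gl}(E)$.*

*Proof.* Let $F\ni e$ be a maximal subspace such that $uu'^\top\in\mathfrak g_0$ for all $u,u'\in F$. If $F\neq E$, there are $A\in\mathfrak g_0$ and a unit vector $u\in F$ with $Au\notin F$.

The components of $A$ in the eigenspaces of commutation with $uu^\top$ belong to $\mathfrak g_0$. One of them is $(I-uu^\top)Auu^\top$. Hence $vu^\top\in\mathfrak g_0$, where $v\neq0$ is the component of $Au$ orthogonal to $F$. Taking transposes and commutators shows that $F+\mathbb Rv$ has the defining property of $F$, which contradicts maximality. ∎

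### B.3 The Hessian is quadratic in the score

**Lemma 14.** *The algebra $\mathfrak g_0$ contains $I$, every $A_c$, and every $S(u,v)$. The fields $R_v$ are quadratic, with $\partial_uR_v=S(u,v)$. The part $C_q$ of $C$ of degree $q$ in $w$ satisfies*
$$
C_1=w\cdot z,\qquad (q+1)\,C_{q+1}=R_w(z)\cdot\nabla_zC_q.\tag{12}
$$

*Proof.* By Lemma 12, we may assume that $D$ commutes with $\mathfrak g_0$. Let $E^d$ be its eigenspace for the eigenvalue $d$.

**Step 1: weights.** A polynomial field $F$ has *weight* $\omega$ if $[Dw,F]=\omega F$. A pair has weight $\omega$ if its components have weights $\omega$ and $-\omega$. Since $(Dw,-Dz)\in\mathfrak g$, the weight components of any element of $\mathfrak g$ lie in $\mathfrak g$. An element of nonzero weight without constant terms is zero, because it is linear and commutes with $D$.

For $c\perp E$, Lemma 12 gives $A_c\in\mathfrak g_0$. For $b\in E^d$, the constant field $b$ has weight $-d$, and $R_b$ has weight $d$ by condition 1 of Definition 3. Hence $\mathcal V_b$ only has components of weights $-d$, $0$, and $d$. It follows that
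$$
A_b=A_b^0+U_b+U_b^\top,
$$
where $A_b^0\in\mathfrak g_0$ and $U_b$ maps each $E^{e}$ into $E^{e+d}$. The components of nonzero weight are
$$
\mathcal V_b^-=(b+U_bw,\ -U_b^\top z-R_b(z)),\qquad \mathcal V_b^+=(U_b^\top w+R_b(w),\ -b-U_bz).
$$

In particular, $\Gamma$ can be nonzero on $E^d\times E^e\times E^{e'}$ only if $|e-e'|\in\{0,d\}$. Taking $d$ to be the largest of the three gives $e=e'$. Permuting the arguments then gives $d\in\{e,2e\}$.

We show that $d=2e$ never occurs. Otherwise, take the largest $e$ for which it does. For $u,v\in E^e$, let $u\circ v=U_uv$, which is the projection of $\Gamma(u,v)$ on $E^{2e}$. Let $J\neq0$ be the span of these vectors. By maximality of $e$, every $b\in E^{2e}$ has $U_b=0$, and so $A_b\in\mathfrak g_0$.

For $A\in\mathfrak g_0$, the bracket of $\mathcal V_u^-$ with $(Aw,-A^\top z)$ has the same weight and constant terms as $\mathcal V^-_{Au}$, so the two are equal. Their linear terms give
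$$
A(u\circ v)=Au\circ v+u\circ Av.\tag{13}
$$
Thus $A$ preserves $J$, and its action on $E^e$ determines its action on $J$.

**Step 2: $\Gamma(J,E)\subseteq E$.** Write $\Gamma^\perp=(I-P)\Gamma$. For $c\perp E$ the operator $A_c$ commutes with $D$, so $\Gamma^\perp$ vanishes on pairs from different eigenspaces.

Let $u,u'\in E^e$ and $b,b'\in E^{2e}$. The bracket $[\mathcal V_b,\mathcal V_u]$ has no constant terms, since $A_ub=A_bu$. Its first component is therefore an operator $K\in\mathfrak g_0$, and
$$
Kw\cdot z=A_bw\cdot A_uz-A_uw\cdot A_bz+Q(b,w;u,z)-Q(u,w;b,z).
$$
By (9), this equals $\Gamma^\perp(u,w)\cdot\Gamma^\perp(b,z)-\Gamma^\perp(b,w)\cdot\Gamma^\perp(u,z)$. Since $K$ commutes with $D$,
$$
0=Ku'\cdot b'=\Gamma^\perp(u,u')\cdot\Gamma^\perp(b,b').
$$
Hence, for $c=\Gamma^\perp(b,b')$, the operator $A_c$ vanishes on $E^e$. By (13), it vanishes on $J$. If $b\in J$, then $|c|^2=A_cb\cdot b'=0$, as required.

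**Step 3: blow-up.** For $b\in J$, let $\Pi_b=A_b|_{E^e}$. We have $\Pi_bu\cdot v=b\cdot(u\circ v)$, so $b\mapsto\Pi_b$ is injective. Equation (13) gives $\Pi_{A_bb}=2\Pi_b^2$.

Choose $b$ to maximize $\Gamma(b,b,b)$ on the unit sphere of $J$. Then $A_bb$ is a multiple of $b$, and it is nonzero because $\Pi_b^2\neq0$. Rescale $b$ so that $A_bb=2b$. Then $\Pi_b^2=\Pi_b$.

The bracket $[\mathcal V_b^-,\mathcal V_b^+]$ has no constant terms, so $\partial_bR_b$ is linear and equals $S(b,b)\in\mathfrak g_0$. For $u,v\in E^e$, the weights force $Q(b,b;u,v)=0$. Equation (9) and Step 2 then give
$$
S(b,b)u\cdot v=2\,\Pi_bu\cdot v-\Pi_bu\cdot\Pi_bv=A_bu\cdot v .
$$
By (13), $S(b,b)b=A_bb=2b$. Therefore $R_b(tb)=t^2b$ and $V_b(tb)=(1+t)^2b$.

By (7) and Step 2, the curve $z(s)=P\nabla\Phi(sb)$ solves $z'=V_b(z)$ with $z(0)=0$. The unique solution is $sb/(1-s)$, which is unbounded as $s\to1$. This contradicts the smoothness of $\Phi$.

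**Step 4: conclusion.** All $U_b$ vanish, so every $A_c$ lies in $\mathfrak g_0$. The bracket $[\mathcal V_u^-,\mathcal V_v^+]$ has no constant terms, so $\partial_uR_v$ is linear and equals $S(u,v)\in\mathfrak g_0$.

The part of (10) of negative weight reads $b\cdot\nabla_wC=b\cdot z+R_b(z)\cdot\nabla_zC$. By linearity this holds for all $b\in E$, and setting $b=w$ gives (12). By induction, $C_q$ has degree $q$ in $z$, which means that $I\in\mathfrak g_0$. ∎

### B.4 Admissible lines

**Lemma 15.** *There is a unit vector $b\in E$ such that $\mathbb Rb$ is admissible. For some $k\in\mathbb R$, we have $C(tb,z)=\varphi_k(t\,b\cdot z)$, and hence $Q(b,b;z,z)=2k(b\cdot z)^2$ for $z\in E$.*

*Proof.* Let $F\subseteq E$ be admissible of least dimension. We use the notation above for $F$.

Let $A\in\mathfrak g_0$ be symmetric, with largest eigenvalue $\lambda$. Then $\lambda I-A\in\mathfrak g_0$ is positive semidefinite. Assign its eigenvalues as weights to the coordinates in an eigenbasis. In each monomial of $C$, the variables $w$ and the variables $z$ have equal total weight. If the former all belong to $\ker(\lambda I-A)$, so do the latter. This kernel is therefore admissible, and minimality implies that $A$ is scalar.

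Suppose $\dim F\geq2$. All $A_c$ are scalar, so $\Gamma(u,v)=(u\cdot v)\zeta$ on $F$ for some $\zeta\in\mathbb R^m$. All $S(u,u)$ are scalar, so by symmetry $Q(u,z;u,z)=\rho|u|^2|z|^2$ for some $\rho$. Equation (9) gives
$$
Q(u,u;z,z)=(\rho-|\zeta|^2)|u|^2|z|^2+|\zeta|^2(u\cdot z)^2 .
$$
Polarizing this and evaluating $Q(u,z;u,z)$ at orthonormal $u,z$ yields $\rho=|\zeta|^2/2$.

If $\rho=0$, then $Q=0$, and $C=w\cdot z$ by (12). Every line in $F$ is then admissible, contrary to minimality.

If $\rho>0$, Equation (7) shows that $\Phi_{uv}-\rho\Phi_u\Phi_v$ equals $u\cdot v$ times a function of $y$. The restriction of $e^{-\rho\Phi}$ to $F$ thus has a scalar Hessian at every point. In dimension at least two, the symmetry of third derivatives forces this scalar to be constant. Hence $e^{-\rho\Phi(y)}=1-\rho|y|^2/2$ on $F$, which contradicts positivity.

So $F=\mathbb Rb$. Put $2k=Q(b,b;b,b)$. On this line, (12) gives $C_q=k^{q-1}(wz)^q/q$, which sums to $\varphi_k(wz)$. Comparing condition 2 of Definition 3 for $F$ and for $E$ proves the remaining claims. ∎

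## Appendix C. Proofs of theoretical results

### C.1 Proof of Proposition 2

Regularity implies that $\ell\to-\infty$ at infinity. On a large ball, and for small $\varepsilon>0$, the function $\ell+\varepsilon|\cdot|^2$ has an interior maximum. At this point $\nabla^2\ell\prec0$. Move it to the origin, and absorb $f(0)$ and $g(0)$ into the noise terms. The diagonal blocks of $\nabla^2\ell(0,0)$ are $\nabla^2\mu(0)$ and $\nabla^2\nu(0)$, and linear changes of coordinates make both equal to $-I$. Then
$$
-\nabla^2\ell(0,0)=\begin{pmatrix}I&B^\top\\B&I\end{pmatrix}\succ0,
$$
so $\|B\|<1$.

Computing $\ell(x,y)-\ell(x,0)-\ell(0,y)+\ell(0,0)$ from both sides of (1) gives (2). Differentiating (2) in $x$ at $0$ gives the second identity in (3), and hence $-Dg(0)=B^\top$. Differentiating (2) in $y$ at $0$ then gives the first.

If $B=0$, then $\nabla\Phi(-f(x))=0$ for all $x$. The origin is an isolated zero of $\nabla\Phi$, so continuity forces $f\equiv0$, which was excluded. ∎

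### C.2 Proof of Proposition 4

Let $L=BB^\top$ and $T(y)=-f(-g(y))$. Equations (2) and (3) give
$$
\nabla\Phi(Ty)=L\nabla\Phi(y),\qquad \Delta_\Phi(Ty',y)=\Delta_\Psi(-g(y'),-g(y))=\Delta_\Phi(y',Ty).
$$
On a small ball $\mathbb B$ we therefore have $Th(w)=h(Lw)$. The smooth function $\tilde C(w,z)=\Delta_\Phi(h(w),h(z))$ satisfies $\tilde C(Lw,z)=\tilde C(w,Lz)$.

Choose an orthonormal eigenbasis of $L$, with eigenvalues $\lambda_i\in[0,1)$. Let $w^\alpha$ be a monomial in the coordinates of $E$, and let $c_\alpha(z)$ be its Taylor coefficient in $\tilde C(\cdot,z)$. Then
$$
c_\alpha(Lz)=\lambda^\alpha c_\alpha(z),\qquad \lambda^\alpha>0 .
$$
The Taylor series of $c_\alpha$ only contains monomials $z^\beta$ with $\lambda^\beta=\lambda^\alpha$. There are finitely many of these, and they only involve coordinates of $E$. The remainder $r$ vanishes to infinite order at $0$ and satisfies $r(z)=(\lambda^{\alpha})^{-q}r(L^qz)$. Letting $q\to\infty$ gives $r=0$. So each $c_\alpha$ is a polynomial, and $C=\sum_\alpha c_\alpha(z)w^\alpha$ satisfies condition 1 with the stated $D$.

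Now fix any $y\in\mathbb R^m$. Choose $q$ such that $L^q\nabla\Phi(sy)\in\mathbb B$ for all $s\in[0,1]$. The paths $T^q(sy)$ and $h(L^q\nabla\Phi(sy))$ agree at $s=0$ and have the same image under $\nabla\Phi$. Since $\nabla\Phi$ is injective on the open set $h(\mathbb B)$, the set of $s$ where they agree is open and closed. They therefore agree at $s=1$, and
$$
\Delta_\Phi(h(L^qw),y)=\Delta_\Phi(h(w),T^qy)=\tilde C(w,L^q\nabla\Phi(y)).
$$
Comparing coefficients of $w^\alpha$ and dividing by $(\lambda^\alpha)^q$ proves condition 2. ∎

### C.3 Proof of Proposition 6

The Gaussian case is linear regression. In the other cases, put $c_j(x)=\sum_ia_{ij}e^{x_i}$.

For (4), integrability in $y$ forces $c_j>0$ and $\beta_j>0$ for $j\geq1$. The vector $N$ with coordinates $Y_j+\log c_j(X)$ is independent of $X$, with density proportional to $\exp\sum_j(\beta_jy_j-e^{y_j})$.

For (5), integrability forces $c_j>0$ for all $j\geq0$, as well as $\beta_j>0$ and $\sum_j\beta_j<\gamma$. The vector $N$ with coordinates $Y_j+\log(c_j(X)/c_0(X))$ is independent of $X$, with density proportional to $e^{\beta\cdot y}(1+\sum_je^{y_j})^{-\gamma}$.

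Both noise densities are regular, and the same argument applies with $X$ and $Y$ exchanged. The marginal densities are positive and smooth by (1). They vanish at infinity by dominated convergence, since each is the convolution of a regular density with a probability measure. ∎

### C.4 Proof of Proposition 8

Let $W$ be the span of the Taylor coefficients of $h|_E$. It contains $E$. We first show that, for $a,a'\in W$, we have $\Gamma(a,a')\in W$ and
$$
\Phi_{aa'}=a\cdot a'+\Phi_{\Gamma(a,a')}+k\,\Phi_a\Phi_{a'}\quad\text{on }\mathbb R^m.\tag{14}
$$

**Case $k\neq0$.** Put $\psi=e^{-k\Phi}$. Condition 2 of Definition 3 becomes
$$
\psi(y+h(w))/\psi(h(w))=(1+\partial_w)\psi(y),
$$
as formal series in $w$. Work in the algebra of constant-coefficient differential operators modulo those that annihilate $\psi$. There the identity reads $\exp\big(\partial_{h(w)}+k\Phi(h(w))\big)=1+\partial_w$, so
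$$
\partial_{h(w)}+k\Phi(h(w))=\log(1+\partial_w).
$$
Comparing coefficients shows that $\mathcal A=\mathbb R+\partial_W$ is the unital algebra generated by $\partial_E$. This proves the last claim of the proposition. It also gives $\psi_{aa'}=c\psi+\psi_{a''}$ for some $c\in\mathbb R$ and $a''\in W$. The value and gradient at $0$ yield $c=-k\,a\cdot a'$ and $a''=\Gamma(a,a')$, which is (14).

**Case $k=0$.** Differentiating condition 2 in $y$ gives $\nabla\Phi(y+h(w))=(1+\partial_w)\nabla\Phi(y)$. Modulo the operators that annihilate $\nabla\Phi$, we obtain $\partial_{h(w)}=\log(1+\partial_w)$. Hence $\partial_W$ is spanned by the products of one or more elements of $\partial_E$. This again proves the last claim. It also gives $\nabla\Phi_{aa'}=\nabla\Phi_{a''}$ for some $a''\in W$. Evaluating at $0$ identifies $a''=\Gamma(a,a')$, and integrating gives (14). Since $\Gamma$ corresponds to composition of operators, it is an associative product on $W$.

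**Solving (14).** Suppose $k>0$. Let $a$ maximize $\Gamma(a,a,a)$ on the unit sphere of $W$, so that $\Gamma(a,a)=\sigma a$ with $\sigma\geq0$. Then $z(s)=\Phi_a(sa)$ solves $z'=1+\sigma z+kz^2$ with $z(0)=0$, and blows up in finite time. Hence $k\leq0$.

Suppose $k<0$. The form $(p,p')\mapsto(pp'\psi)(0)$ on $\mathcal A$ has matrix $\mathrm{diag}(1,-kI)$, so it is positive definite and $\dim\mathcal A=s+1$, where $s=\dim W$. The multiplication operators commute and are self-adjoint for this form. Therefore $\mathcal A\cong\mathbb R^{s+1}$, with orthogonal idempotents $e_0,\dots,e_s$ that sum to $1$.

Write $\partial_a=\sum_j\theta_j(a)e_j$ for $a\in W$. The linear forms $\theta_j$ are affinely independent, and
$$
\psi(y+a)=\sum_jc_j(y)\,e^{\theta_j(a)},\qquad c_j=e_j\psi .
$$
Use $\theta_j-\theta_0$ as coordinates on $W$. Positivity of $\psi$ implies $c_j\geq0$. If some $c_j(y)$ were zero, $\nu$ would be affine along a line, contradicting $\nu\to-\infty$. So all $c_j$ are positive. This gives the stated form, with translation $\log(c_0/c_j)$ in coordinate $j$.

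Suppose $k=0$. The operators $\Gamma_a|_W$ are symmetric and commute. In a common orthonormal eigenbasis $(e_j)$, we have $\Gamma(e_i,e_j)=0$ for $i\neq j$ and $\Gamma(e_j,e_j)=\sigma_je_j$. By (14), on each coset of $W$ the function $\Phi$ is a constant plus a sum of terms
$$
\tfrac12y_j^2+c_jy_j\quad(\sigma_j=0),\qquad c_je^{\sigma_jy_j}-y_j/\sigma_j\quad(\sigma_j\neq0).
$$
The $c_j$ depend smoothly on the coset. In the second case $c_j>0$, since $\nu\to-\infty$. Rescaling the coordinates gives the stated form. ∎

### C.5 Proof of Proposition 9

Since $\mathfrak g_0$ is closed under transposition, $E$ is an orthogonal sum of irreducible invariant subspaces $E_i$. By Lemma 14, all $A_c$ and $S(u,v)$ preserve each $E_i$. Hence $\Gamma(E_i,E_j)=0$ for $i\neq j$. By its symmetries, $Q$ vanishes unless all four arguments lie in the same $E_i$.

Equation (7) now gives $\Phi_{uv}=0$ across summands. Recursion (12) gives $C=\sum_iC^i(w_i,z_i)$, so each $E_i$ is admissible. Its own algebra $\mathfrak g_0$ contains the restrictions of the original one, and so acts irreducibly.

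It remains to show that $C=\varphi_k(w\cdot z)$ when $E$ is irreducible. Take $b$ and $k$ from Lemma 15. Proposition 8, applied to $\mathbb Rb$, gives $k\leq0$.

**Case 1: $k=0$.** Here $S(b,v)b=0$ for all $v$. Set $u=b$ in (11) and apply both sides to $b$. This gives $S(b,v)Ab=0$ for all $A\in\mathfrak g_0$. With $A=S(w,v)$, we obtain $S(b,v)^2=0$. In particular, the symmetric operator $S(b,b)$ is zero.

Now let $A=S(b,v)$. Then $A^\top b=S(b,b)v=0$, and (11) gives
$$
AA^\top-A^\top A=S(Av,b).
$$
The left side is symmetric and the right side has square zero, so both vanish. Thus $A$ is normal with square zero, and $A=0$.

The subspace $\{u:S(u,\cdot)=0\}$ contains $b$, and it is invariant by (11). It is therefore all of $E$. So $Q=0$ and $C=w\cdot z$.

**Case 2: $k<0$.** We construct an element $ee^\top$ of $\mathfrak g_0$. For $w\in E$ near $0$, Equation (8) and Lemmas 14 and 15 give
$$
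G(w+tb)=G(w)+tH_w+kt^2bb^\top
$$
with $H_w$ symmetric. By the Schur complement formula, its inverse is the upper left block of the inverse of
$$
\begin{pmatrix}G(w)+tH_w&t\sqrt{-k}\,b\\ t\sqrt{-k}\,b^\top&1\end{pmatrix}.
$$
This matrix is symmetric, affine in $t$, and positive definite at $t=0$. Simultaneous diagonalization gives
$$
G(w+tb)^{-1}=\sum_j\frac{r_jr_j^\top}{1+t\kappa_j}
$$
with real $r_j$ and $\kappa_j$. All poles in $t$ are therefore real and simple.

The function $b\cdot G(w+tb)^{-1}b$ has a pole. Otherwise $r_j\cdot b=0$ whenever $\kappa_j\neq0$. Then $r=G(w+tb)^{-1}b$ would not depend on $t$, and would satisfy $r\cdot b>0$. The coefficient of $t^2$ in $G(w+tb)r=b$ contradicts this.

Outside a proper algebraic set of values of $w$, the distinct roots of $t\mapsto\det G(w+tb)$ vary smoothly. Near such a value, we can follow the pole just found and write
$$
G(w+tb)^{-1}=\frac{Z(w)}{t-\tau(w)}+(\text{regular part}).
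$$
Here $Z$ is symmetric, and $a=Zb$ satisfies $a\cdot b\neq0$ and $G(w+\tau b)a=0$.

The Taylor series of $h$ satisfies $\partial_vh=G^{-1}v$ for $v\in E$. Hence $\partial_v(G^{-1}b)=\partial_b(G^{-1}v)$ as rational functions. Comparing simple and double poles gives
$$
\partial_va=0,\qquad Zv=-(\partial_v\tau)\,a .
$$
So $a$ is constant, and $a\cdot v=b\cdot Zv=-(\partial_v\tau)(a\cdot b)$. It follows that $a\cdot(w+\tau(w)b)$ equals a constant $c$. The points $w+\tau(w)b$ fill an open subset of the hyperplane $\{a\cdot w=c\}$ of $E$. The quadratic field $V_a=PGa$ therefore vanishes on this hyperplane.

Put $e=Pa=V_a(0)$. Since $e\cdot b\neq0$, we have $e\neq0$ and $c\neq0$. For some operator $K$,
$$
V_a(w)=(1-e\cdot w/c)(e+Kw).
$$
Its linear and quadratic terms give
$$
A_a=K-ee^\top/c,\qquad R_a(w)=-(e\cdot w)Kw/c,\qquad S(e,e)=-(|e|^2K+Kee^\top)/c .
$$
Both $A_a$ and $S(e,e)$ are symmetric. So $K$ is symmetric and $e$ is one of its eigenvectors.

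Lemma 15 gives $R_a(b)=k(e\cdot b)b$, and hence $Kb=-ckb$. The eigenvectors $e$ and $b$ are not orthogonal, so $Ke=-cke$ as well. We conclude that
$$
c\,S(e,e)+|e|^2A_a=\frac{c^2k-|e|^2}{c}\,ee^\top\in\mathfrak g_0 .
$$
The coefficient is nonzero because $k<0$.

By Lemma 13, $\mathfrak g_0=\mathfrak{gl}(E)$. Thus, for every operator $A$,
$$
C(t\exp(A)b,z)=C(tb,\exp(A^\top)z)=\varphi_k(t\exp(A)b\cdot z).
$$
The vectors $\exp(A)b$ cover an open subset of $E$, so $C=\varphi_k(w\cdot z)$. ∎

### C.6 Proof of Theorem 7

**Backward direction.** Assume (6). By Proposition 6, $Y^\circ=f^\circ(X^\circ)+N^\circ$. The vector $X^\circ$ is a smooth function of $X$, and $N=(N^\circ+\chi_Y(\bar Y),\bar Y)$ is independent of $X$. Products of regular densities are regular, and the shifts in (6) are volume-preserving diffeomorphisms, so $X$ and $N$ have regular densities. Hence $Y=(f^\circ(X^\circ),0)+N$ is an additive noise model. The opposite direction is symmetric.

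**Forward direction.** If $f$ is constant, take $\bar X=X$ and $\bar Y=Y$. Otherwise, apply Propositions 2, 4, and 9 to write $\operatorname{range}B=E=\bigoplus_iE_i$. Proposition 8 gives subspaces $W_i\supseteq E_i$.

**Step 1: the two noise terms.** Let $i\neq j$ and $a\in W_i$. The function $\Phi_a$ is a polynomial in derivatives of $\Phi$ along $E_i$, so $\Phi_{av}=0$ for $v\in E_j$. Repeating this argument for $a'\in W_j$ gives $\Phi_{aa'}=0$. In particular, the $W_i$ are mutually orthogonal.

Let $W=\bigoplus_iW_i$, and write $y=(y_W,\bar y)$ with $\bar y\in W^\perp$. By Proposition 8,
$$
\nu(y)=\sum_i\nu_i(y^i)+\bar\nu(\bar y),\qquad (y^1,y^2,\dots)=y_W-\chi_Y(\bar y),
$$
where each $\nu_i$ has one of the forms listed there, and $\chi_Y$ is smooth.

The same results apply to $\Psi$ and $E'=\operatorname{range}B^\top$, with a series $C'$. Equations (2) and (3) give $C(Bs,z)=C'(s,B^\top z)$ for $s\in E'$ and $z\in E$. Hence the bijection $B:E'\to E$ conjugates the two algebras $\mathfrak g_0$.

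Each $E_i$ is invariant under $BB^\top$, since $\log(BB^\top|_E)\in\mathfrak g_0$. So the spaces $E_i'=B^\top E_i$ are orthogonal, satisfy $BE_i'=E_i$, and are irreducible with the same constants $k_i$. We obtain a subspace $W'=\bigoplus_iW_i'$ and a representation
$$
\mu(x)=\sum_i\mu_i(x^i)+\bar\mu(\bar x),\qquad (x^1,x^2,\dots)=x_{W'}-\chi_X(\bar x).
$$

**Step 2: from series to functions.** Since $\nabla^2\Phi(0)=I$, the Jacobian of $\chi_Y$ vanishes at $0$. Hence $\nabla\Phi$ maps $W$ into $W$. By the explicit forms of the $\nu_i$, this restriction is an analytic diffeomorphism onto a convex open set $\Omega\subseteq W$, affinely equivalent to a product of lines, half-lines, and simplices. Its inverse extends $h|_W$, and we denote it by $h$ as well.

The function $\Phi$ is analytic on every coset of $W$. Condition 2 of Definition 3 thus becomes an identity of functions,
$$
\Delta_\Phi(h(w),y)=\sum_i\varphi_{k_i}(w_i\cdot\nabla\Phi(y)),\qquad w\in E\cap\Omega,\ y\in\mathbb R^m.\tag{15}
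$$
Indeed, it holds near $w=0$ and continues analytically along segments. No logarithm on the right can reach its singularity, since the right side would tend to $-\infty$ while the left stays finite. The analogous identity holds for $\Psi$.

**Step 3: $f$ takes its values in $W$.** By (3), there is a ball $O$ around $0$ with $g(O)\subseteq W'$. Write $w(x)=B\nabla\Psi(x)$. Equation (2) and the analogue of (15) for $\Psi$ give
$$
\Delta_\Phi(-f(x),y)=\sum_i\varphi_{k_i}(w_i(x)\cdot\nabla\Phi(y))\tag{16}
$$
for all $x$ and all $y\in O$.

The set $\{x:f(x)\in W\}$ is closed and contains $0$. We show that it is open. At a point $x_0$ of this set, (3) gives $w(x_0)\in\Omega$ and $-f(x_0)=h(w(x_0))$. For $x$ near $x_0$, the vector $\delta=-f(x)-h(w(x))$ is therefore defined and small.

By (15) and (16), $\Phi(y+\delta)-\Phi(y)$ is constant on $O+h(w(x))$. By analyticity along $W$, it is constant on $O+W$. Its gradient at $0$ gives $\nabla\Phi(\delta)=0$, so $\delta=0$. Hence $f(\mathbb R^n)\subseteq W$, and (15) shows that (16) holds for all $x$ and $y$.

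**Step 4: the joint density.** Substituting (16) into (2) gives
$$
\ell(x,y)=\mathrm{const}+\bar\mu(\bar x)+\bar\nu(\bar y)+\sum_i\big[\mu_i(x^i)+\nu_i(y^i)-\varphi_{k_i}(t_i)\big],
$$
where $t_i$ is a function of $\nabla\mu_i(x^i)$ and $\nabla\nu_i(y^i)$ that is affine in each. So $\bar X$, $\bar Y$, and the pairs $(X^i,Y^i)$ are mutually independent. Since $\ell\to-\infty$, each factor has a regular density. We now identify the pairs, dropping the block index.

Suppose $k<0$, and let $\gamma=-1/k$. The coordinates of $\nabla\mu$ are linear forms in $(e^{x_i})_{i\geq0}$ divided by $\sum_{i\geq0}e^{x_i}$, and likewise for $\nabla\nu$. Hence
$$
1-kt=\frac{\sum_{i,j}a_{ij}e^{x_i+y_j}}{\sum_ie^{x_i}\,\sum_je^{y_j}}
$$
for some real $a_{ij}$. This expression is positive everywhere and approaches each $a_{ij}$ in a suitable limit, so $a_{ij}\geq0$. Its denominator cancels the logarithms in $\mu$ and $\nu$, leaving (5).

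Suppose $k=0$. Denote the Gaussian coordinates by $x',y'$ and the others by $x_i,y_j$. The log-density is a linear function, minus $(|x'|^2+|y'|^2)/2$, minus a function that is affine in $(x',(e^{x_i})_i)$ and affine in $(y',(e^{y_j})_j)$.

In this last function, the coefficient of $e^{y_j}$ must be positive for every $x$, because $\ell\to-\infty$. It therefore does not involve $x'$, and its coefficients are nonnegative. The same holds for the coefficient of $e^{x_i}$. The block thus splits into a Gaussian pair and a pair of the form (4). If one of these has coordinates on only one side, we absorb it into $\bar X$ or $\bar Y$. ∎

### C.7 Proof of Corollary 10

The joint distribution determines $f$ up to a constant. So $f$ is the submersion $X\mapsto X^\circ$ followed by the mechanisms in Appendix C.3. These are affine for Gaussian pairs. In exponential coordinates they are affine for gamma pairs and projective for Dirichlet pairs. All of them have constant rank, which proves the first claim.

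If $X$ is Gaussian, conditioning on $\bar X$ shows that $X^\circ$ is Gaussian and $\chi_X$ is affine. In a gamma or Dirichlet pair, the marginal log-density of the cause is asymptotically affine as $x_1\to-\infty$, so it is not Gaussian. Only Gaussian pairs remain, and $f$ is affine.

If $N$ is Gaussian, conditioning on $\bar Y$ shows that $N^\circ$ is Gaussian. By Appendix C.3, all pairs are Gaussian. Then $f(X)$ is Gaussian, and so is $Y=f(X)+N$. ∎

### C.8 Proof of Corollary 11

Let a model with graph $\mathcal G'$ generate the same density $p$. We use induction on the number of nodes.

Let $j$ be a sink of $\mathcal G$, with noise log-density $\nu_j$. Its score is $\nabla_{x_j}\log p=\nabla\nu_j(x_j-f_j(x_{\mathrm{PA}_j}))$. Since $\nu_j\to-\infty$, the function $\nabla\nu_j$ has no nonzero period. Hence the score depends on $x_i$, $i\neq j$, exactly when $i\in\mathrm{PA}_j$. If $j$ is also a sink of $\mathcal G'$, it has the same parents in both graphs. We remove it and apply the induction hypothesis.

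Otherwise, fix a topological order of $\mathcal G'$. Let $i$ be the last child of $j$ in this order, and let $Z$ be the set of nodes before $i$ other than $j$. By the factorization along $\mathcal G'$, the score of $j$ only depends on the variables in $Z\cup\{i,j\}$. So the parents of $j$ in $\mathcal G$ lie in $Z\cup\{i\}$. Given $X_Z=z$, for almost every $z$,
$$
X_j=f_j(X_i,z)+N_j,\qquad X_i=f_i'(X_j,z)+N_i',
$$
with each noise term independent of the corresponding regressor.

The conditional joint density is positive and smooth, because $Z\cup\{i,j\}$ is an initial segment of the order. Its marginals are regular by the argument at the end of Appendix C.3. The map $f_i'(\cdot,z)$ is non-constant for a nonempty open set of $z$. For such $z$ the pair is dependent, so $f_j(\cdot,z)$ is non-constant too. This gives an edge $i\to j$ of $\mathcal G$ whose mechanism and noise belong to a model in Theorem 7, contrary to the hypothesis. ∎
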